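\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\medskip\textbf{Step #1.} \emph{#2}\ }
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }

\begin{document}

\title{\bf Selecting the Bands of a Large Cholesky Factor\\ at No Cost of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
We study the selection of the non-zero off-diagonal bands in the modified Cholesky factor of a $p\times p$ precision matrix from $n$ observations. The lags of these $k$ bands are arbitrary and unknown. The oracle property of Lam (2008) requires independent innovations with Weibull-type tails, an initial estimator that already separates the bands, $k^2\log p=o(n)$, and a signal level well above $(\log p/n)^{1/2}$. We assume bounded eigenvalues and bounded fourth moments of linear forms, with no independence among the innovations. If $k\le n^{1-\beta}$ for some $\beta>0$ and each non-zero band has norm at least $2\lambda p^{1/2}$, then a one-pass procedure recovers the bands exactly, with probability tending to one, as soon as $n\lambda^2\to\infty$. There is no restriction on $p$ and no initial estimator. The condition $n\lambda^2\to\infty$ is also necessary. The fourth moment cannot be lowered, and it cannot be replaced by any condition on the tails of single coordinates. For independent innovations, asymptotic normality is extended from about $k=o(n^{1/4})$ to $k=o(n)$ after any consistent selection.
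\end{quotation}

\noindent{\em Short Title}: Dimension-free Band Selection.

\section{Introduction}

For longitudinal and other ordered data, one often wants to know which lags matter for prediction. The number of variables $p$ may be far larger than the number of observations $n$. The usual theory pays a factor $\log p$ for the search over lags, and relies on light tails and independence to keep the price this low. We show that when whole lags are selected, the factor and both assumptions can be removed together.

Let $y=(y_1,\dots,y_p)^T$ have mean zero and covariance matrix $\Sigma$. The modified Cholesky decomposition of Pourahmadi (1999) is
\begin{equation}\label{mcd}
y_t=\sum_{s<t}\phi_{t,s}y_s+\epsilon_t,\qquad \Sigma^{-1}=T^TD^{-1}T,\qquad T=I-\Phi .
\end{equation}
Here $\Phi=(\phi_{t,s})$ is strictly lower triangular, $\epsilon_t$ is uncorrelated with $y_1,\dots,y_{t-1}$, and $D$ is diagonal with entries $\sigma_t^2=E\epsilon_t^2$. The band at lag $j$ is $\ell_j=(\phi_{j+1,1},\dots,\phi_{p,p-j})^T$. Put $S=\{j:\ell_j\neq0\}$ and $k=|S|$. The entries within a band may vary arbitrarily.

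Banding (Bickel and Levina, 2008) and the nested LASSO (Levina, Rothman and Zhu, 2008) retain consecutive lags. Lam (2008) allowed gaps by placing a SCAD penalty on each $\|\ell_j\|$. His main result, Theorem 2, states that a one-step estimator is block sign-consistent and asymptotically normal. It assumes bounded eigenvalues and independent innovations with tails of order $\exp(-Cx^d)$. Its rate conditions imply
\begin{equation}\label{lam}
k^2\log p=o(n),\qquad \min_{j\in S}\frac{n\|\ell_j\|^2}{(p-j)\log p}\to\infty .
\end{equation}
It also takes as given an initial estimator whose normalized band norms separate $S$ from its complement. Lam constructs one when all lags in $S$ are at most $\gamma n$, with $\gamma<1$.

We keep the eigenvalue bounds and replace the other distributional assumptions by
\begin{equation}\label{four}
E(v^Ty)^4\le K\|v\|^4\qquad\text{for all }v\in\mathbb R^p .
\end{equation}
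This holds in Lam's model. It also holds for log-concave laws, for multivariate $t$ laws with more than four degrees of freedom, and for mixtures of centered normal laws with bounded covariance matrices. In the last two examples one latent variable affects all the innovations. Our main result is that, for $k\le n^{1-\beta}$, the set $S$ can be recovered in $O(np^2)$ operations whenever
\begin{equation}\label{ours}
\min_{j\in S}\,n\|\ell_j\|^2/p\to\infty .
\end{equation}
The dimension can be any function of $n$. Condition (\ref{ours}) is necessary in the minimax sense.

The closest later work treats consecutive lags. An, Guo and Liu (2014) and Cheng, Zhang and Zhang (2017) test the bandwidth, and Yu and Bien (2017) select a bandwidth for each row. Lee and Lin (2020) select a common bandwidth when the non-zero entries are at least of order $n^{-1/2}$, for Gaussian data with $\log p=o(n)$. They attribute the absence of $\log p$ from their signal condition to the known form of the zero pattern. Liu and Ren (2020) give minimax estimation rates for bandable Cholesky factors. In grouped regression, large groups are known to absorb the factor $\log p$ (Lounici \emph{et al.}, 2011). In the Gaussian sequence model with $p$ groups of size $p$ and noise variance $1/n$, squared group norms of order $(p\log p)^{1/2}/n$ can even be selected (Butucea \emph{et al.}, 2023). These last two results average independent noise within a group. Such averaging is not available under (\ref{four}), and Theorem \ref{lower} shows that the smaller threshold is then unattainable. We know of no earlier dimension-free guarantee for band selection with merely uncorrelated innovations.

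Several ingredients of the procedure are borrowed. Estimating a squared norm by inner products of independent terms is the device of Bai and Saranadasa (1996), and Qiu and Chen (2012) use it for the off-diagonals of a covariance matrix. We also use averaged stochastic gradients (Polyak and Juditsky, 1992; Jain \emph{et al.}, 2018), medians of independent repetitions (Nemirovsky and Yudin, 1983), and the usual analysis of forward selection under strong convexity (Shalev-Shwartz, Srebro and Zhang, 2010). What is new is a bound on the noise of all bands at once, and the proof that it survives the fitting of the regressions (Lemmas \ref{key} and \ref{fit}).

Section 2 describes the procedure and states the results. The Appendix lists the regularity conditions and proves Theorem \ref{main}. The Supplement proves Theorems \ref{oracle} and \ref{lower}.

\section{Band Selection Framework}

For a $p\times p$ matrix $X$, let $X_{t\cdot}$ be its $t$-th row and $X_{[j]}=(X_{j+1,1},\dots,X_{p,p-j})^T$ its $j$-th band, so that $\ell_j=\Phi_{[j]}$. For $A\subset\{1,\dots,p-1\}$, the matrix $P_AX$ agrees with $X$ on the bands in $A$ and is zero elsewhere. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ip{\cdot}{\cdot}$ for the entrywise inner product. A prime denotes an independent copy. Sample covariance matrices are not centered.

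\subsection{Motivation}

The average of $\ip{(yy^T)_{[j]}}{(y'y'^T)_{[j]}}$ over pairs of observations is unbiased for $\|\Sigma_{[j]}\|^2$. Under (\ref{four}), the products $y_ty_{t-j}$ can all move together, so this inner product can have variance of order $p^2$. However, Lemma \ref{key} and the facts preceding it give
\[
\sum_{j=1}^{p-1}E\ip{(yy^T)_{[j]}}{(y'y'^T)_{[j]}}^2\le E(y^Ty')^4\le K^2p^2 .
\]
Thus all bands together are no noisier than a single band can be, and Chebyshev's inequality controls them simultaneously.

The bands of $\Phi$ are nonlinear functions of $\Sigma$, and a union bound over sets of lags would bring back $\log p$. We therefore use fresh observations for each set of lags that we visit. We fit the regressions by a recursion whose bias is negligible.

\subsection{Band scores and forward selection}

Fix $\beta\in(0,1)$ and a threshold $\lambda>0$, and put
\[
\bar k=\lfloor n^{1-\beta}\rfloor,\qquad r=\lceil 2/\beta\rceil,\qquad L=\lceil\log^3n\rceil,\qquad \eta=1/\log n .
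\]

\emph{A fit} takes a set of lags $A$ and $N$ observations. Form $2L$ disjoint batches of size $b=\lfloor N/(4L)\rfloor$, with sample covariance matrices $\hat\Sigma_1,\dots,\hat\Sigma_{2L}$. Let $\hat\Sigma_*$ be the sample covariance matrix of the remaining observations, of which there are at least $N/2$. Starting from $\Phi^0=0$, compute
\begin{equation}\label{sgd}
\Phi^l=\Phi^{l-1}+\eta P_A\{(I-\Phi^{l-1})\hat\Sigma_l\},\qquad l=1,\dots,2L .
\end{equation}
The outputs are the coefficient matrix $\bar\Phi=L^{-1}\sum_{l=L+1}^{2L}\Phi^l$ and the residual covariance matrix $\bar G=(I-\bar\Phi)\hat\Sigma_*$.

\emph{The scores} of $A$ on a subsample of size $m$ are obtained from $4r+2$ fits on disjoint parts of size $N=\lfloor m/(4r+2)\rfloor$. Arrange the fits in $2r+1$ pairs. Taking medians over the pairs, define
\[
U_j=\operatorname{median}\ip{\bar\Phi_{[j]}}{\bar\Phi'_{[j]}},\qquad
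V_j=\operatorname{median}\ip{\bar G_{[j]}}{\bar G'_{[j]}} .
\]

\emph{The selector} uses disjoint subsamples of sizes $n_s=\lfloor n/\{2(L+2-s)^2\}\rfloor$, $s=1,\dots,L+1$. These sizes sum to less than $n$. Let $A_0=\emptyset$. For $s=1,\dots,L$, compute the scores of $A_{s-1}$ on subsample $s$. Form $A_s$ by adding the $\bar k$ lags outside $A_{s-1}$ with the largest $V_j$, or all remaining lags if there are fewer. Finally compute the scores of $A_L$ on subsample $L+1$, and set
\begin{equation}\label{Shat}
\hat S=\{j\in A_L:U_j>\lambda^2p\}.
\end{equation}
Each observation is used at most once, in an update that costs $O(p^2)$ operations. The total cost is $O(np^2)$. The procedure does not use $k$, $K$ or the eigenvalue bounds.

\subsection{The oracle property}

\begin{theorem}\label{main}
Assume conditions (A)--(D) in the Appendix: (\ref{four}) holds, the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$, $k\le n^{1-\beta}$, and $\|\ell_j\|\ge2\lambda p^{1/2}$ for all $j\in S$. There are constants $C$ and $n_0$, depending only on $K$, $M$ and $\beta$, such that for all $n\ge n_0$, $p\ge2$ and $\lambda>0$,
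\[
P(\hat S\neq S)\le C(n\lambda^2)^{-r}.
\]
\end{theorem}

The sparsity condition is mild. Each row of $\Phi$ has norm at most $M$, so the signal condition alone gives $k\le M^2/(4\lambda^2)$. This is $o(n)$ when $n\lambda^2\to\infty$. If $\lambda\ge n^{-1/2+\beta}$, the sparsity condition holds automatically for large $n$.

Let $\hat\Phi$ be the least squares fit of (\ref{mcd}) on the lags in $\hat S$, using all $n$ observations and a generalized inverse if needed. On $\{\hat S=S\}$ it equals the oracle least squares estimator. For entrywise statements we also use $\check\Phi$, the entrywise median of such fits on $2\lceil12\log p\rceil+1$ disjoint subsamples of equal, maximal size.

Let $x_t=(y_{t-j}:j\in S,\,j<t)$ and $\Gamma_t=Ex_tx_t^T$. A contrast is a non-random matrix $\alpha=P_S\alpha$ with $\|\alpha\|_F=1$. Let $\alpha_t$ be the vector of entries in row $t$ that correspond to $x_t$, and let $h$ be the number of non-zero rows. Put
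\[
\zeta=\sum_t\epsilon_t\,\alpha_t^T\Gamma_t^{-1}x_t,
\]
and let $\zeta_i$ be its value for observation $i$.

\begin{theorem}\label{oracle}
Assume (A) and (B) with fixed $K$ and $M$, and let $k\ge1$. Let $\hat S$ be any selector with $P(\hat S=S)\to1$ as $n\to\infty$, such as (\ref{Shat}) under (C), (D) and $n\lambda^2\to\infty$.
\begin{itemize}
\item[(i)] (Linear expansion) If $hk^2=o(n)$, then
\[
n^{1/2}\ip{\alpha}{\hat\Phi-\Phi}=n^{-1/2}\sum_{i=1}^n\zeta_i+o_P(1).
\]
Hence the left side, divided by $(E\zeta^2)^{1/2}$, is asymptotically $N(0,1)$ if $E\zeta^2$ is bounded away from zero and the $\zeta_i$ satisfy Lindeberg's condition.
\item[(ii)] (Independent innovations) If $\epsilon_1,\dots,\epsilon_p$ are independent and $k+\log h=o(n)$, then
\[
n^{1/2}\Big(\sum_t\sigma_t^2\alpha_t^T\Gamma_t^{-1}\alpha_t\Big)^{-1/2}\ip{\alpha}{\hat\Phi-\Phi}\stackrel{\mathcal D}{\longrightarrow}N(0,1).
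\]
\item[(iii)] (Signs) If $p\to\infty$ and $k^2\log p=o(n)$, then with probability tending to one
\[
\max_{t,s}|\check\phi_{t,s}-\phi_{t,s}|\le C(\log p/n)^{1/2},
\]
where $C$ depends only on $K$ and $M$. All entries exceeding this bound in absolute value then receive the correct sign.
\end{itemize}
\end{theorem}

Theorem \ref{oracle} follows from selection consistency by fairly standard least squares arguments. Part (ii) is Lam's limit law. He requires $k^4\log^{8/d}(k+1)=o(n)$ and a contrast with at most $k$ non-zero entries. For such contrasts, part (i) needs only $k^3=o(n)$, without independence. In part (iii), his requirement that the entries exceed the order $(k\log p/n)^{1/2}$ is lowered by the factor $k^{1/2}$. This part concerns every single entry, and it is the only one with a condition on $p$.

\emph{Remark}: Lam's condition (\ref{lam}) implies (\ref{ours}) whenever $p-j\ge p/\log p$ for all $j\in S$. For $p\ge n$, this includes every case in which he constructs an initial estimator. For shorter non-zero bands, (\ref{ours}) can be the more demanding condition. But thresholding the initial estimator that his theorem assumes gives a consistent $\hat S$, so Theorem \ref{oracle} applies in that case too. Our results concern the procedure above, and not the one-step SCAD estimator. The sample splitting is designed for the proof, and $n_0$ is large.

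\subsection{Necessity of the conditions}

\begin{theorem}\label{lower}
Let $p\ge25$, $K\ge9$ and $M\ge2$. Let $\mathcal E$ be the infimum, over all selectors, of the supremum of $P(\hat S\ne S)$ over laws that satisfy $k\le1$, (B), (D) and the moment condition below.
\begin{itemize}
\item[(i)] Under (\ref{four}), $\mathcal E\ge\frac14\exp(-64n\lambda^2)$ for all $\lambda\le1/8$.
\item[(ii)] If (\ref{four}) is replaced by $E|v^Ty|^q\le K\|v\|^q$ for all $v$, where $2<q<4$, then $\mathcal E\ge1/4$ for $\lambda=n^{2/q-1}/12$.
\item[(iii)] If (\ref{four}) is replaced by $\max_t|y_t|\le\sqrt2$, then $\mathcal E\ge1/4$ for $\lambda=\frac18\min\{1,(\log p/n)^{1/2}\}$.
\end{itemize}
\end{theorem}

By Theorem \ref{main} and part (i), for $\lambda\le1/8$ uniformly consistent selection under (A)--(D) is possible if and only if $n\lambda^2\to\infty$. In part (ii) we have $n\lambda^2\to\infty$, so Theorem \ref{main} fails with fewer than four moments. Part (iii) shows that coordinatewise tail bounds, however strong, cannot by themselves remove the factor $\log p$.

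\section*{Appendix: Proof of Theorem \ref{main}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The observations are independent copies of a mean-zero vector $y$. The regularity conditions are as follows.
\begin{itemize}
\item[(A)] $E(v^Ty)^4\le K\|v\|^4$ for all $v\in\mathbb R^p$.
\item[(B)] The eigenvalues of $\Sigma$ lie in $[M^{-1},M]$.
\item[(C)] $k\le n^{1-\beta}$.
\item[(D)] $\|\ell_j\|\ge2\lambda p^{1/2}$ for every $j\in S$.
\end{itemize}
Constants $c,C>0$ depend only on $K,M,\beta$ and may change from line to line. Put $a=\bar kL$ and $\delta=n^{-\beta/2}$. Every set visited by the selector has at most $a$ elements, and every batch has size $b\ge cn/L^3$. We may therefore choose $n_0$ so that, for $n\ge n_0$,
\begin{equation}\label{sizes}
a/b\le\delta,\qquad a^{1/r}\delta\le1,\qquad \eta\le1/M,\qquad \rho^L\le1/n,\quad\text{where }\rho=1-\eta/M .
\end{equation}
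We enlarge $n_0$ below when needed.

\medskip
\emph{Population regressions.} For a set of lags $A$, let $I_t=\{t-j:j\in A,\,j<t\}$. Let row $t$ of $\Phi_A$ hold the coefficients of the best linear predictor of $y_t$ from $(y_s)_{s\in I_t}$. This predictor has variance at most $M$, so the rows of $\Phi_A$, and those of $\Phi$, have norm at most $M$. Also $M^{-1}\le\sigma_t^2\le M$ and $T^TT\preceq M\Sigma^{-1}$, so $\|T\|\le M$.

Let $G_A$ be the strictly lower triangular part of $(I-\Phi_A)\Sigma$. That part of $T\Sigma$ vanishes, so $G_A$ is also the strictly lower triangular part of $(\Phi-\Phi_A)\Sigma$. The normal equations read $P_AG_A=0$. Hence
\begin{equation}\label{eA}
e(A):=\|(\Phi-\Phi_A)\Sigma^{1/2}\|_F^2=\min_{X=P_AX}\|(\Phi-X)\Sigma^{1/2}\|_F^2\le Mp .
\end{equation}
We have $\|\Phi-\Phi_A\|_F^2\le Me(A)$. If $A\supset S$, then $\Phi_A=\Phi$ and $e(A)=0$.

\medskip
\emph{A measure of noise.} For a square-integrable random vector $X$, define
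\[
\nu(X)=\|EXX^T\|_F=\big(E\ip{X}{X'}^2\big)^{1/2}.
\]
For a random matrix, apply this definition to the vector of its entries. The following facts hold.
\begin{itemize}
\item[(N1)] $\nu(X)\le E\ip XX$, and $E\ip Xv^2\le\nu(X)\ip vv$ for non-random $v$.
\item[(N2)] $\nu(X+Y)\le2\nu(X)+2\nu(Y)$, and $\nu(X-E(X|\mathcal F))\le\nu(X)$ for any $\sigma$-field $\mathcal F$. For martingale differences, $\nu(\sum_lX_l)\le\sum_l\nu(X_l)$.
\item[(N3)] $\nu(\mathcal LX)\le\|\mathcal L\|^2\nu(X)$ for a non-random linear map $\mathcal L$. For a random matrix, $\sum_j\nu(X_{[j]})^2\le\nu(X)^2$.
\end{itemize}
Indeed, the Frobenius norm of a positive semi-definite matrix lies between its operator norm and its trace, which gives (N1). It is monotone in the semi-definite order, and the second moment matrices of martingale differences add, which gives (N2). The first part of (N3) is $\|\mathcal LQ\mathcal L^T\|_F\le\|\mathcal L\|^2\|Q\|_F$. The second holds because the bands index disjoint diagonal blocks of the second moment matrix.

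For a random matrix $X$, put
\[
[X]_r=\Big(\sum_{j=1}^{p-1}\nu(X_{[j]})^r\Big)^{1/r}.
\]
Then $[X+Y]_r\le2[X]_r+2[Y]_r$. Since $r\ge2$, also $[X]_r\le[X]_2\le\nu(X)$.

\begin{lemma}\label{key}
Assume (A). Let $\Xi=\hat\Sigma-\Sigma$, where $\hat\Sigma$ is based on $m$ observations. Let $B$ be a square-integrable random $p\times p$ matrix independent of these observations. Then
\begin{itemize}
\item[(a)] $\nu(\Xi)\le Kp/m$;
\item[(b)] $[B\Xi]_2^2\le K^2pm^{-2}\sum_t(E\|B_{t\cdot}\|^2)^2$;
\item[(c)] $E(B_{t\cdot}\Xi v)^2\le Km^{-1}\|v\|^2E\|B_{t\cdot}\|^2$ for every non-random $v$.
\end{itemize}
\end{lemma}

Part (b) involves only the row norms of $B$. This matters because we have no bound on the operator norm of a fitted coefficient matrix.

\pf{Lemma \ref{key}}
For a real matrix $Q$, condition on $y'$ and then use Minkowski's inequality to get
\[
E(y^TQy')^4\le KE\Big(\sum_t(Q_{t\cdot}y')^2\Big)^2\le K^2\|Q\|_F^4 .
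\]
Treating real and imaginary parts separately, we obtain for complex $Q$
\begin{equation}\label{bil}
\big(E|y^TQy'|^4\big)^{1/2}\le K\|Q\|_F^2 .
\end{equation}
Since $\ip{yy^T}{y'y'^T}=(y^Ty')^2$, taking $Q=I$ gives $\nu(yy^T)\le Kp$. Part (a) follows from (N2).

Given $B$, the matrix $B\Xi$ is an average of $m$ independent centered terms. So (N2) gives $\nu((B\Xi)_{[j]})\le m^{-1}\nu((Byy^T)_{[j]})$, with $y$ independent of $B$. Put $f_t=(B_{t\cdot}y)(B'_{t\cdot}y')$ and $g_t=y_ty'_t$. Then
\[
\ip{(Byy^T)_{[j]}}{(B'y'y'^T)_{[j]}}=\sum_{t>j}f_tg_{t-j}.
\]
This is the $j$-th Fourier coefficient of $\hat f\,\overline{\hat g}$, where
\[
\hat f(\omega)=\sum_tf_te^{\mathrm it\omega}=y^TB^TF_\omega B'y',\qquad
\hat g(\omega)=\sum_tg_te^{\mathrm it\omega}=y^TF_\omega y',
\]
and $F_\omega=\operatorname{diag}(e^{\mathrm it\omega})$. Use Parseval's identity, and then the Cauchy--Schwarz inequality and (\ref{bil}) conditionally on $(B,B')$. This gives
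\[
\sum_j\nu((Byy^T)_{[j]})^2\le\int_0^{2\pi}E|\hat f|^2|\hat g|^2\,\frac{d\omega}{2\pi}
\le K^2p\,E\int_0^{2\pi}\|B^TF_\omega B'\|_F^2\,\frac{d\omega}{2\pi}.
\]
Since $B^TF_\omega B'=\sum_te^{\mathrm it\omega}B_{t\cdot}^TB'_{t\cdot}$, the last integral equals $\sum_t\|B_{t\cdot}\|^2\|B'_{t\cdot}\|^2$. This proves (b).

The left side of (c) is at most $m^{-1}E(B_{t\cdot}y)^2(v^Ty)^2$. Conditionally on $B$, apply the Cauchy--Schwarz inequality and (A). $\square$

\begin{lemma}\label{fit}
Assume (A) and (B). Consider a fit on $N$ observations, where $N$ is one of the sizes used by the selector, for a non-random $A$ with $|A|\le a$. For $n\ge n_0$,
\[
[\bar\Phi-\Phi_A]_r+[\bar G-G_A]_r\le C\{p+a^{1/r}e(A)\}/N .
\]
\end{lemma}

\pf{Lemma \ref{fit}}
Put $\Psi^l=\Phi^l-\Phi_A$, $B^l=I-\Phi^l$ and $\Xi_l=\hat\Sigma_l-\Sigma$. By the normal equations, (\ref{sgd}) becomes
\begin{equation}\label{rec}
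\Psi^l=\mathcal R\Psi^{l-1}+\eta P_A(B^{l-1}\Xi_l),\qquad \mathcal RX=X-\eta P_A(X\Sigma).
\end{equation}
On matrices $X=P_AX$, the map $\mathcal R$ acts row by row. It multiplies the entries of row $t$ in the columns $I_t$ by $I-\eta\Sigma_{I_t,I_t}$, a symmetric matrix with eigenvalues in $[0,\rho]$. The matrix $\Xi_l$ is centered and independent of the earlier batches.

\step{1}{Second moments of the rows.}
Fix $t$ and let $d_l=E\|\Psi^l_{t\cdot}\|^2$. Then $d_0\le M^2$ and $E\|B^l_{t\cdot}\|^2\le C(1+d_l)$. Apply Lemma \ref{key}(c) to the at most $a$ entries of row $t$ of $P_A(B^{l-1}\Xi_l)$. By (\ref{sizes}),
\[
d_l\le\rho^2d_{l-1}+C\eta^2\delta(1+d_{l-1})\le\rho d_{l-1}+C\eta^2\delta .
\]
The last inequality holds for $n\ge n_0$, since $\rho-\rho^2=\rho\eta/M$. Hence $d_l\le C(\rho^l+\delta)$. With $\Delta^l=\Phi-\Phi^l$, it follows that
\begin{equation}\label{rows}
E\|B^l_{t\cdot}\|^2\le C,\qquad E\|\Delta^l\|_F^2\le C\{e(A)+p\rho^l+p\delta\}.
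\end{equation}

\step{2}{Decomposing the error.}
Solve (\ref{rec}), average over the last $L$ iterates, and use $B^l=T+\Delta^l$. This gives $\bar\Phi-\Phi_A=X_0+X_1+X_2$, where
\[
X_0=\frac1L\sum_{u=L+1}^{2L}\mathcal R^u\Psi^0,\quad
X_1=\frac1L\sum_{l=1}^{2L}\mathcal H_lP_A(T\Xi_l),\quad
X_2=\frac1L\sum_{l=1}^{2L}\mathcal H_lP_A(\Delta^{l-1}\Xi_l),
\]
and $\mathcal H_l=\eta\sum_{u=\max(l,L+1)}^{2L}\mathcal R^{u-l}$. The map $\mathcal H_l$ acts on row $t$ by a non-random matrix $H_{l,t}$ with
\[
\|H_{l,t}\|\le M\kappa_l,\qquad \kappa_l=\rho^{(L+1-l)_+}\le1 .
\]
Let $W$ be either $I$ or $\Sigma$. By (N1) and (\ref{sizes}),
\[
[X_0W]_r\le\|X_0W\|_F^2\le Cp\rho^{2L}\le Cp/N .
\]
The summands of $X_1W$ are bounded linear images of the independent centered matrices $\Xi_l$. So (N2), (N3) and Lemma \ref{key}(a) give
\[
[X_1W]_r\le\nu(X_1W)\le CL^{-2}\cdot2L\cdot p/b\le Cp/N .
\]

\step{3}{The second-order term.}
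Entry $(t,s)$ of $\{\mathcal H_lP_A(\Delta^{l-1}\Xi_l)\}W$ equals $\Delta^{l-1}_{t\cdot}\Xi_lv$, where $v$ is the vector $H_{l,t}W_{I_t,s}$ padded with zeros. These entries are martingale differences in $l$. By Lemma \ref{key}(c),
\[
E(X_2W)_{t,s}^2\le C\|W_{I_t,s}\|^2\gamma_t,\qquad
\gamma_t=\frac1{L^2b}\sum_{l=1}^{2L}\kappa_l^2E\|\Delta^{l-1}_{t\cdot}\|^2 .
\]
For every $l$ we have $\kappa_l^2\rho^{l-1}\le\rho^L\le\delta$. Thus (\ref{rows}) yields
\[
\gamma:=\sum_t\gamma_t\le C\{e(A)+p\delta\}/N .
\]
Moreover $\|W_{I_t,s}\|\le M$ and $\sum_s\|W_{I_t,s}\|^2\le M^2a$. The numbers $w_j=E\|(X_2W)_{[j]}\|^2$ therefore satisfy $\max_jw_j\le C\gamma$ and $\sum_jw_j\le Ca\gamma$. By (N1) and $a^{1/r}\delta\le1$,
\[
[X_2W]_r\le\Big(\sum_jw_j^r\Big)^{1/r}\le Ca^{1/r}\gamma\le C\{p+a^{1/r}e(A)\}/N .
\]

\step{4}{Conclusion.}
Steps 2 and 3 with $W=I$ give the bound for $\bar\Phi$. The bands of $\bar G-G_A$ are those of
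\[
(I-\bar\Phi)(\hat\Sigma_*-\Sigma)-(\bar\Phi-\Phi_A)\Sigma .
\]
The second term is covered by Steps 2 and 3 with $W=\Sigma$. In the first, $I-\bar\Phi$ is independent of $\hat\Sigma_*$, and its rows have bounded second moments by (\ref{rows}). Lemma \ref{key}(b) gives $[(I-\bar\Phi)(\hat\Sigma_*-\Sigma)]_r\le Cp/N$. $\square$

\begin{lemma}\label{score}
In the setting of Lemma \ref{fit}, let $(Q_j,Z)$ be either $(U_j,\Phi_A)$ or $(V_j,G_A)$. There is a random vector $\xi$ with non-negative entries such that
\[
\tfrac12\|Z_{[j]}\|^2-\xi_j\le Q_j\le\tfrac32\|Z_{[j]}\|^2+\xi_j\quad\text{for all }j,
\qquad
\big(E\|\xi\|_r^r\big)^{1/r}\le C\,\frac{p+a^{1/r}e(A)}N .
\]
\end{lemma}

\pf{Lemma \ref{score}}
Fix $j$. Put $z=\|Z_{[j]}\|^2$ and $\xi_j=(|Q_j-z|-z/2)_+$. Let $X$ be the error of one fit in estimating $Z_{[j]}$, and let $\nu_j=\nu(X)$. The inner product from one pair of fits differs from $z$ by
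\[
\ip{Z_{[j]}}{X}+\ip{Z_{[j]}}{X'}+\ip{X}{X'}.
\]
By (N1), this difference has second moment at most $3(2z\nu_j+\nu_j^2)$. Note that $(z/2+u)^2\ge\max(2zu,u^2)$. So for $u>\nu_j$, the difference exceeds $z/2+u$ in absolute value with probability at most $6\nu_j/u$. The median can do so only if at least $r+1$ of the $2r+1$ independent pairs do. Hence
\[
P(\xi_j>u)\le2^{2r+1}(6\nu_j/u)^{r+1}\qquad(u>\nu_j).
\]
Integration gives $E\xi_j^r\le C\nu_j^r$. Sum over $j$ and apply Lemma \ref{fit}. $\square$

\pf{Theorem \ref{main}}
Put $\theta=\lambda^2p$. We show that forward selection reaches a superset of $S$, and then that the final threshold removes the extra lags.

\step{1}{Three population inequalities.}
Let $m=|S\setminus A|\ge1$ and $z_j=\|(G_A)_{[j]}\|^2$. By (D),
\begin{equation}\label{F1}
e(A)\ge M^{-1}\|\Phi-\Phi_A\|_F^2\ge4m\theta/M .
\end{equation}
The matrix $\Phi-\Phi_A$ is supported on the bands in $S\cup A$, and $P_AG_A=0$. Therefore
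\[
e(A)=\ip{P_{S\setminus A}G_A}{\Phi-\Phi_A}\le\Big(\sum_{j\in S\setminus A}z_j\Big)^{1/2}\{Me(A)\}^{1/2},
\]
that is,
\begin{equation}\label{F2}
\sum_{j\in S\setminus A}z_j\ge e(A)/M .
\end{equation}
If $A^+\supset A\cup J$, then taking $X=\Phi_A+M^{-1}P_JG_A$ in (\ref{eA}) for $A^+$ gives
\begin{equation}\label{F3}
e(A^+)\le e(A)-M^{-1}\sum_{j\in J}z_j .
\end{equation}

\step{2}{One round of forward selection.}
Condition on the first $s-1$ subsamples, so that $A=A_{s-1}$ is fixed. Let $N_s$ be the size of each fit in round $s$. Suppose $m=|S\setminus A|\ge1$. By (C), $m\le\bar k$. Let $J$ consist of the $m$ added lags with the largest scores. Then $\sum_{j\in J}V_j\ge\sum_{j\in S\setminus A}V_j$. Lemma \ref{score} and H\"older's inequality give
\[
\frac32\sum_{j\in J}z_j\ge\frac12\sum_{j\in S\setminus A}z_j-2m^{1-1/r}\|\xi\|_r .
\]
Combine this with (\ref{F2}) and (\ref{F3}), and take the conditional expectation:
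\[
E\{e(A_s)\mid A_{s-1}=A\}\le\Big(1-\frac1{3M^2}\Big)e(A)+Cm^{1-1/r}\,\frac{p+a^{1/r}e(A)}{N_s}.
\]
Here $m^{1-1/r}a^{1/r}/N_s\le a/N_s\le\delta$, and $C\delta\le1/(12M^2)$ for $n\ge n_0$. By (\ref{F1}) and Young's inequality,
\[
Cm^{1-1/r}\frac p{N_s}\le C\Big(\frac{e(A)}\theta\Big)^{1-1/r}\frac p{N_s}
\le\frac{e(A)}{12M^2}+C\theta(N_s\lambda^2)^{-r}.
\]
If $m=0$, then $e(A_s)=0$. So in all cases, with $\rho_0=1-1/(6M^2)$,
\begin{equation}\label{contract}
Ee(A_s)\le\rho_0\,Ee(A_{s-1})+C\theta(N_s\lambda^2)^{-r}.
\end{equation}

\step{3}{No band is missed.}
We may suppose $S\ne\emptyset$, in which case (D) forces $\lambda\le M$. We have $N_s\ge cn/(L+2-s)^2$, and $\rho_0^L\le n^{-r}$ for $n\ge n_0$. Iterating (\ref{contract}) from $e(A_0)\le Mp$ gives
\[
\frac{Ee(A_L)}\theta\le\frac M{n^r\lambda^2}+C(n\lambda^2)^{-r}\sum_{u\ge0}\rho_0^u(u+2)^{2r}\le C(n\lambda^2)^{-r}.
\]
By (\ref{F1}) and Markov's inequality, $P(A_L\not\supset S)\le C(n\lambda^2)^{-r}$.

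\step{4}{Removing the extra lags.}
Condition on the first $L$ subsamples, and suppose $A_L\supset S$. Then $\Phi_{A_L}=\Phi$ and $e(A_L)=0$. The last fits have size at least $cn$. Lemma \ref{score} for the $U_j$ and Markov's inequality give
\[
P\big(\max_j\xi_j\ge\theta\big)\le C\{p/(n\theta)\}^r=C(n\lambda^2)^{-r}.
\]
Outside this event, $U_j<\theta$ for $j\notin S$, while $U_j>2\theta-\theta=\theta$ for $j\in S$. Thus $\hat S=S$. $\square$

\section*{References}
\begin{description}
\item An, B., Guo, J. and Liu, Y. (2014). Hypothesis testing for band size detection of high-dimensional banded precision matrices. {\em Biometrika}, {\bf 101}, 477--483.
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\em Statist. Sinica}, {\bf 6}, 311--329.
\item Bickel, P.J. and Levina, E. (2008). Regularized estimation of large covariance matrices. {\em Ann. Statist.}, {\bf 36}, 199--227.
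\item Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A.B. (2023). Variable selection, monotone likelihood ratio and group sparsity. {\em Ann. Statist.}, {\bf 51}. arXiv:2112.15042.
\item Cheng, G., Zhang, Z. and Zhang, B. (2017). Test for bandedness of high-dimensional precision matrices. {\em J. Nonparametr. Stat.}, {\bf 29}.
\item Jain, P., Kakade, S.M., Kidambi, R., Netrapalli, P. and Sidford, A. (2018). Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. {\em J. Mach. Learn. Res.}, {\bf 18}.
\item Lam, C. (2008). Estimation of large precision matrices through block penalization. arXiv preprint.
\item Lee, K. and Lin, L. (2020). Bayesian bandwidth test and selection for high-dimensional banded precision matrices. {\em Bayesian Anal.}, {\bf 15}. arXiv:1804.08650.
\item Levina, E., Rothman, A.J. and Zhu, J. (2008). Sparse estimation of large covariance matrices via a nested Lasso penalty. {\em Ann. Appl. Stat.}, {\bf 2}, 245--263.
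\item Liu, Y. and Ren, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. {\em Ann. Statist.}, {\bf 48}. arXiv:1712.09483.
\item Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A.B. (2011). Oracle inequalities and optimal inference under group sparsity. {\em Ann. Statist.}, {\bf 39}, 2164--2204.
\item Nemirovsky, A.S. and Yudin, D.B. (1983). {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, New York.
\item Oliveira, R.I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. {\em Probab. Theory Related Fields}, {\bf 166}, 1175--1194. arXiv:1312.2903.
\item Polyak, B.T. and Juditsky, A.B. (1992). Acceleration of stochastic approximation by averaging. {\em SIAM J. Control Optim.}, {\bf 30}, 838--855.
\item Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. {\em Biometrika}, {\bf 86}, 677--690.
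\item Qiu, Y. and Chen, S.X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. {\em Ann. Statist.}, {\bf 40}, 1285--1314.
\item Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. {\em SIAM J. Optim.}, {\bf 20}, 2807--2832.
\item Tsybakov, A.B. (2009). {\em Introduction to Nonparametric Estimation}. Springer, New York.
\item Yu, G. and Bien, J. (2017). Learning local dependence in ordered data. {\em J. Mach. Learn. Res.}, {\bf 18}.
\end{description}

\section*{Supplement: Proof of Theorems \ref{oracle} and \ref{lower}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\pf{Theorem \ref{oracle}}
Since $P(\hat S=S)\to1$, it suffices to treat the estimators computed with $S$ in place of $\hat S$. We use the following consequence of Oliveira (2016; Theorem 3.1 of the arXiv version). Let $x\in\mathbb R^d$ have second moment matrix $\Gamma$ and satisfy $E(v^Tx)^4\le H(v^T\Gamma v)^2$ for all $v$. There is $c>0$, depending only on $H$, such that for $d\le cn$ the sample second moment matrix of $n$ independent copies satisfies $\hat\Gamma\succeq\Gamma/2$ with probability at least $1-2e^{-cn}$.

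\step{1}{Proof of (i).}
The cited result applies to $x_t$ with $H=KM^2$. So the event $\mathcal G_t=\{\hat\Gamma_t\succeq\Gamma_t/2\}$ has probability at least $1-2e^{-cn}$. In both (i) and (ii), these events hold simultaneously for the $h$ rows of the contrast with probability tending to one.

Put $g_t=n^{-1}\sum_i\epsilon_{it}x_{it}$ and $u_t=\Gamma_t^{-1}\alpha_t$. On $\mathcal G_t$, row $t$ contributes to $\ip{\alpha}{\hat\Phi-\Phi}$ the amount
\[
\alpha_t^T\hat\Gamma_t^{-1}g_t=u_t^Tg_t+R_t,\qquad R_t=u_t^T(\Gamma_t-\hat\Gamma_t)\hat\Gamma_t^{-1}g_t .
\]
Set $R_t=0$ outside $\mathcal G_t$. The entries of $g_t$ are entries of row $t$ of $T(\hat\Sigma-\Sigma)$. Lemma \ref{key}(c) therefore gives
\[
E\|g_t\|^2\le Ck/n,\qquad E\|(\hat\Gamma_t-\Gamma_t)u_t\|^2\le Ck\|\alpha_t\|^2/n .
\]
By the same lemma and the Cauchy--Schwarz inequality,
\begin{equation}\label{rem}
E(u_t^Tg_t)^2\le C\|\alpha_t\|^2/n,\qquad E|R_t|\le Ck\|\alpha_t\|/n .
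\end{equation}
Now $\sum_tu_t^Tg_t=n^{-1}\sum_i\zeta_i$, and $n^{1/2}\sum_tE|R_t|\le Ck(h/n)^{1/2}\to0$. This proves (i).

\step{2}{Proof of (ii).}
Let $\mathcal F_t$ be generated by the $\epsilon_{is}$ with $i\le n$ and $s\le t$. Then $\hat\Gamma_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the vector $g_t$ has mean zero and covariance matrix $\sigma_t^2\hat\Gamma_t/n$. So the $R_t$ are martingale differences, and
\[
nE\Big(\sum_tR_t\Big)^2\le C\sum_tE\|(\hat\Gamma_t-\Gamma_t)u_t\|^2\le Ck/n\to0 .
\]
The summands of $\zeta$ are also martingale differences. Hence $E\zeta^2=\sum_t\sigma_t^2\alpha_t^T\Gamma_t^{-1}\alpha_t\ge M^{-2}$. The inequalities of Burkholder and Minkowski, with independence and (A), give
\[
(E\zeta^4)^{1/2}\le C\sum_t\{E\epsilon_t^4\,E(u_t^Tx_t)^4\}^{1/2}\le C .
\]
Lyapunov's central limit theorem now gives (ii).

\step{3}{Proof of (iii).}
Each subsample has size $m\asymp n/\log p$, so $k^2=o(m)$. Apply (\ref{rem}), with $m$ in place of $n$, to a contrast with a single entry. For large $n$, one subsample estimates that entry within $Cm^{-1/2}$ with probability at least $3/4$. There are at least $24\log p$ subsamples. By Hoeffding's inequality, the median misses this accuracy with probability at most $\exp(-24\log p/8)=p^{-3}$. A union bound over fewer than $p^2$ entries proves (iii). $\square$

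\medskip
\emph{Remark}: One estimator can have both of Lam's properties. Suppose the conditions of (iii) hold and $k^3=o(n)$. Choose $\tau$ with $n\tau^2/(k\log p)\to\infty$, and replace an entry of $\hat\Phi$ by that of $\check\Phi$ whenever the two differ by more than $2\tau$. By (iii), all errors are then at most $3\tau$ with probability tending to one. By (\ref{rem}), the probability that any of $k$ given entries is replaced is at most $Ck/(n\tau^2)+Ck^2/(n\tau)+o(1)\to0$. So (i) and (ii) continue to hold for contrasts with at most $k$ entries.

\pf{Theorem \ref{lower}}
For any test between laws $P$ and $Q$, the larger error probability is at least $\frac14e^{-\mathrm{KL}(P,Q)}$, and at least $\{1-\mathrm{TV}(P,Q)\}/2$ (Tsybakov, 2009, Theorem 2.2). In each construction, only disjoint pairs of coordinates are correlated. Thus $\phi_{t,s}=\Sigma_{t,s}/\Sigma_{s,s}$ for each pair $s<t$, and the other entries of $\Phi$ vanish. Let $\Lambda$ be the symmetric matrix with ones at $(2i-1,2i)$ and $(2i,2i-1)$ for $i\le p/2$, and zeros elsewhere. Then $\|\Lambda\|=1$.

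\step{1}{Proof of (i).}
Let $w$ be a random sign, and given $w$ let $y\sim N(0,I+w\Lambda/2)$. Then (A) holds with constant $27/4$, and (B) holds. If $Ew=0$, then $S=\emptyset$. If $Ew=\mu:=8\lambda\le1$, then $S=\{1\}$ and
\[
\|\ell_1\|^2=\lfloor p/2\rfloor\mu^2/4\ge4\lambda^2p .
\]
The divergence of the second sample law from the first is at most that between the laws of the $n$ signs. This is at most $n\mu^2=64n\lambda^2$.

\step{2}{Proof of (ii).}
Let $\pi_n=1/(2n)$. Compare $N(0,I)$ with the mixture
\[
(1-\pi_n)N(0,I)+\pi_nN\{0,n^{2/q}(I+\Lambda)\}.
\]
The covariance matrix of the mixture has eigenvalues in $[1/2,2]$. For unit $v$, we have $E|v^Ty|^q\le3(1+2^{q/2}n\pi_n)\le9$. Each of the $\lfloor p/2\rfloor$ non-zero entries of $\ell_1$ equals
\[
\frac{\pi_nn^{2/q}}{1-\pi_n+\pi_nn^{2/q}}\ge\frac{n^{2/q-1}}3=4\lambda,
\]
so (D) holds. The total variation distance between the two sample laws is at most $n\pi_n=1/2$.

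\step{3}{Proof of (iii).}
Put $m=\lfloor p/2\rfloor$, $\mu=8\lambda\le1$, and
\[
y_t=\sqrt2\cos(t\omega+\vartheta+\psi\mathbf 1_{\{t>m\}}).
\]
Under $P_0$, let $\omega,\vartheta,\psi$ be independent and uniform on $[0,2\pi)$. Then $y$ has mean zero and $\Sigma=I$. For each integer $j\in[p/4,m]$, let $P_j$ have density $f_j=1+\mu\cos(j\omega+\psi)$ with respect to $P_0$. The number $J$ of such integers is at least $(p-1)/4\ge p^{1/2}$.

Under $P_j$, the coordinates still have mean zero and variance one. For $s<t$, integration over the three angles gives $Ey_ty_s=\mu/2$ if $s\le m<t=s+j$, and $Ey_ty_s=0$ otherwise. There are $j$ such pairs, and they are disjoint. So (B) holds, $S=\{j\}$, and $\|\ell_j\|^2=j\mu^2/4\ge4\lambda^2p$.

We have $E_0f_if_j=1+(\mu^2/2)\mathbf 1_{\{i=j\}}$. The chi-square divergence of $J^{-1}\sum_jP_j^{\otimes n}$ from $P_0^{\otimes n}$ is therefore
\[
\frac{(1+\mu^2/2)^n-1}J\le\frac{e^{32n\lambda^2}}J\le1 .
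\]
The total variation distance is at most $1/2$, even if the angles are observed. Applying the testing bound to the event $\{\hat S=\emptyset\}$ gives $\mathcal E\ge1/4$. $\square$

\end{document}
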